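# THE EXACT COST OF RADIUS VARIATION UNDER RMS NORMALIZATION: A JOINT LAW AND ITS LEADING CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much RMS normalization with regularizer $\nu$ can inflate the single-sign Rademacher complexity of a class of hidden states, evaluated on $m$ examples at width $d$, whose radii lie in $[1,R]$ with $R=1+2\rho$. Earlier work found the order in two regimes and left a gap of up to $\rho^{-1/2}$ between them. We prove that the worst-case distortion has order
$$1+\frac{\min\{(R^2-1)\sqrt m,\ R^2\sqrt d\}}{R^2+\nu}$$
for all values of the four parameters, with absolute constants. When this quantity diverges, we also find the exact leading constant on both sides of the crossover. For $\nu\le1/2$ the distortion saturates at $(1+o(1))\sqrt{\pi d/8}/(1+\nu)$, however thin or thick the annulus. Finally, we show that a complete spectral-norm ball of attention output projections attains the order $1+\rho\sqrt m$, whereas fixed Frobenius and $(2,1)$ budgets give bounded distortion.

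## 1 INTRODUCTION

A capacity bound for a pre-normalized transformer must pass through a division by the hidden-state radius. Hypotheses can use that denominator to correlate with random signs, so the Lipschitz constant of the normalizer understates its cost. The *distortion* is the factor by which the Lipschitz estimate fails.

The paper *Radius level and radius variation in pre-normalized decoders*, cited below as [RV], introduced the worst-case distortion $C^\star_{m,d,\nu}(\rho)$ on an annulus of half-width $\rho$. For $\rho\le\rho_0$, its Theorem 3.8 gives
$$1+\min\{\rho\sqrt m,\sqrt{\rho\min(m,d)}\}\ \lesssim\ C^\star_{m,d,\nu}(\rho)\ \lesssim\ 1+\min\{\rho\sqrt m,\sqrt d\},$$
with constants depending on $\nu$ and $\rho_0$. The two sides can be far apart. At $\rho=1/d$ and $m=d^3$, the left side is bounded and the right side has order $\sqrt d$. Even where the orders agree, the constants in [RV] do not.

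Three ideas lead to the answer. The lower constructions of [RV] switch a transverse coordinate on from zero, so changing the radius by $\rho$ takes a displacement of order $\sqrt\rho$. We perturb a transverse coordinate that is already large, and a displacement of order $\rho$ then suffices. For the sharp width constant, we split each state along the readout direction and apply spherical averaging only to the transverse part. For the sharp sample-size constant, we use a contraction inequality with additive costs, chosen so that their sum is controlled by the complexity of a single hypothesis.

The paper establishes three results.

1. Theorem 3.1 gives the order of the distortion for every $m,d,\rho,\nu$, with absolute constants. This settles open problem (ii) of [RV] and removes the restriction to bounded $\rho$ and fixed $\nu$.
2. Theorem 3.2 gives an asymptotic equality outside the crossover window. It rests on Theorems 3.3 and 3.5, which identify the exact leading constants in Corollary 3.9 and Theorem 3.2 of [RV].
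3. Theorem 4.1 gives the order for complete Schatten-norm balls of output projections whose states remain in the annulus. It also rules out growth under fixed Frobenius or $(2,1)$ budgets. This answers open problem (i) of [RV].

| Regime | [RV] | This paper |
|---|---|---|
| $\rho\le\rho_0$, fixed $\nu$, all $m,d$ | gap of up to $\rho^{-1/2}$ | $\Theta(1+\min\{\rho\sqrt m,\sqrt d\})$ |
| All $m,d,\rho,\nu$ | no matching bounds | $\Theta(1+\Lambda)$, absolute constants |
| Width unrestricted, $m\to\infty$ | $\Theta_{\rho,\nu}(\sqrt m)$ | $(1+o(1))K\sqrt m$ |
| $m\to\infty$, then $d\to\infty$ | $\Theta_{\rho,\nu}(\sqrt d)$ | $(1+o(1))\beta\sqrt{\pi d/8}$ |
| Complete Schatten-$p$ ball | open | $\Theta(1+\rho\min\{m,d\}^{(1/2-1/p)_+})$ |

Table 1: Earlier and new bounds. The quantities $\Lambda,\beta,K$ are defined in §2.

### 1.1 Related literature

RMSNorm is due to Zhang & Sennrich (2019). The closest work is [RV]. From it we take the problem, the use of a direction shared by all examples, the mirrored sign assignment, and the spherical-average bound for a class of radii.

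Maurer (2016) showed, using the norm map and the operator-norm ball, that single-sign contraction has no dimension-free constant in general. His positive theorem uses a separate sign for each coordinate. Our Lemma A.1 adapts its proof, which extends an argument of Meir & Zhang (2003) for the contraction principle of Ledoux & Talagrand (1991). Foster & Rakhlin (2019) prove an $\ell_\infty$ contraction inequality with a factor $\sqrt d$, but it carries logarithms and compares with the complexity on a worst-case sample.

Our lower bound needs unit vectors all of whose signed sums are short. This is the polarization problem studied by Ambrus & Nietert (2019). We obtain the estimate we need by the symmetrization argument of Plan & Vershynin (2014, Lemma 2.1). The Gaussian comparison in Appendix A is Lindeberg's replacement method. In §4, expanding a squared norm and applying Schatten duality follows Tabaghi, de Hoop & Dokmanić (2019).

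## 2 SETUP AND THE DISTORTION QUESTION

Let $m\ge1$, $d\ge2$, $\nu\ge0$, $\rho>0$ and $R=1+2\rho$. Write $|h|$ for the Euclidean norm, $\|h\|_\circ=|h|/\sqrt d$, and $\mathcal N(h)=h/\sqrt{\|h\|_\circ^2+\nu}$. For a nonempty bounded class $\mathcal H\subset(\mathbb R^d)^m$ and independent uniform signs $\varepsilon_i$, put
$$\Gamma(\mathcal H)=m\,\mathfrak R_m^{\rm vec}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^m\varepsilon_ih_i\Big|.$$
The distortion of $\mathcal H$ is $\sqrt{1+\nu}\,\Gamma(\mathcal N\circ\mathcal H)/\Gamma(\mathcal H)$. Its supremum over classes with $1\le\|h_i\|_\circ\le R$ is $C^\star=C^\star_{m,d,\nu}(\rho)$.

We divide all states by $\sqrt d$, so that radii become Euclidean. Then
$$C^\star=\sup_{\mathcal H:\ 1\le|h_i|\le R}\frac{\Gamma(T\mathcal H)}{\Gamma(\mathcal H)},\qquad T(h)=q(|h|)\,h,\qquad q(r)=\sqrt{\frac{1+\nu}{r^2+\nu}}.$$
A single hypothesis with all radii equal to one shows that $C^\star\ge1$.

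The order of $C^\star$ is described by
$$\Delta=\frac{R^2-1}{R^2+\nu},\qquad B=\frac{R^2}{R^2+\nu},\qquad\Lambda=\min\{\Delta\sqrt m,\ B\sqrt d\}.$$
The ratio of the two terms in $\Lambda$ is
$$\tau=(1-R^{-2})\sqrt{m/d},$$
which does not involve $\nu$. With $Z$ a standard normal variable, the leading constants are
$$\beta=\max_{1\le r\le R}r|q'(r)|,\qquad K=\max_{1\le r\le s\le R}\ \frac{q(r)-q(s)}{2\,\mathbb E\sqrt{Z^2+(s^2-r^2)/(2r^2)}}.\tag{1}$$
The first maximum is attained at the point of $[1,R]$ nearest to $\sqrt{2\nu}$. In particular, $\beta=1/(1+\nu)$ whenever $\nu\le1/2$.

We also write $\delta=1-q(R)$ and $S=\sum_i\varepsilon_i$. For $U$ uniform on the unit sphere of $\mathbb R^n$, let $\kappa_n=\mathbb E|U_1|$. We use the standard facts
$$\sqrt{2/(\pi n)}\le\kappa_n\le1/\sqrt n,\qquad\sqrt n\,\kappa_n\to\sqrt{2/\pi}.\tag{2}$$

## 3 THE EXACT COST OF RADIUS VARIATION

**Theorem 3.1 (Joint law).** *For all $m\ge1$, $d\ge2$, $\rho>0$ and $\nu\ge0$,*
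$$\max\{1,\Lambda/95\}\ \le\ C^\star_{m,d,\nu}(\rho)\ \le\ 2+\sqrt2\,\Lambda.$$
*In particular, for $\rho\le\rho_0$,*
$$C^\star_{m,d,\nu}(\rho)=\Theta_{\rho_0}\Big(1+\frac{\min\{\rho\sqrt m,\sqrt d\}}{1+\nu}\Big).$$

Thus the upper envelope of [RV] has the right order at fixed $\nu$. On a thin annulus, saturation begins at $m\asymp d/\rho^2$.

**Theorem 3.2 (Leading constants).** *Let $(m,d,\rho,\nu)$ vary along any sequence for which $\Lambda\to\infty$.*

*(a) If $\tau\to0$, then $C^\star=(1+o(1))\,K\sqrt m$.*

*(b) If $\tau\to\infty$, then $C^\star=(1+o(1))\,\beta\sqrt{\pi d/8}$.*

*If also $\rho\to0$, both conclusions read*
$$C^\star=(1+o(1))\sqrt{\frac\pi8}\ \frac{\min\{2\rho\sqrt m,\sqrt d\}}{1+\nu}.\tag{3}$$

By Theorem 3.1, the hypothesis $\Lambda\to\infty$ says exactly that the distortion diverges. Appendix D derives both theorems from the finite-sample statements below.

### 3.1 Saturation at fixed width

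**Theorem 3.3 (Width constant).** *Let $A=\beta/(2\kappa_{d-1})$. Then*
$$A\ \le\ \liminf_{m\to\infty}C^\star_{m,d,\nu}(\rho)\ \le\ \sup_mC^\star_{m,d,\nu}(\rho)\ \le\ (1+\sqrt A)^2.$$

*Proof sketch.* For a unit readout $u$, let $z=\langle u,h\rangle$ and let $y$ be the length of the part of $h$ orthogonal to $u$. The output $z\,q(\sqrt{z^2+y^2})$ is $1$-Lipschitz in $z$ and $\beta/2$-Lipschitz in $y$. The two variables have complexities at most $\Gamma(\mathcal H)$ and $\Gamma(\mathcal H)/\kappa_{d-1}$. A weighted contraction combines them with no loss in the leading term. The full proof is in Appendix B. □

The lower bounds come from classes of the form
$$h_i(\sigma)=x\,e_0+(y+a\sigma_i)\,v_i,\qquad\sigma\in\{-1,1\}^m,\tag{4}$$
where $e_0$ is a unit vector and the $v_i$ are well-spread unit vectors orthogonal to it.

**Proposition 3.4 (Perturbing a large transverse component).** *If $0<t\le1$ and $1\le r<s=(1+t)r\le R$, then*
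$$C^\star\ \ge\ \frac{q(r)-q(s)}{2t\kappa_{d-1}+9/\sqrt m}.\tag{5}$$

The proof is in Appendix B.

### 3.2 Unrestricted width

**Theorem 3.5 (Sample-size constant).** *There is an absolute constant $C_0$ such that, for all parameters,*
$$C^\star\le1+(1+C_0m^{-1/6})\,K\sqrt m.$$
*If $d\ge m+1$, then also $C^\star\ge K\sqrt m/(1+4m^{-1/4})$. Hence, for fixed $\rho$ and $\nu$,*
$$\lim_{m\to\infty}m^{-1/2}\sup_dC^\star_{m,d,\nu}(\rho)=K.$$

*Proof sketch.* Split each hypothesis into a low-rank part and a remainder. The lengths of the low-rank parts form a class of small complexity, so they cannot track the signs. The remainder can track them, but its signed sum has almost constant length and so adds to the raw complexity. The ratio defining $K$ is the best trade between these two effects. Appendix C makes this precise through a two-point inequality. □

### 3.3 A readout bound without a radius ceiling

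**Corollary 3.6.** *In the original RMS units, let $\mathcal H$ be bounded with $\|h_i\|_\circ\ge c\ge0$, and suppose $c^2+\nu>0$. Then*
$$\mathfrak R_m^{\rm vec}(\mathcal N\circ\mathcal H)\le\frac{\big(1+(\pi d/8)^{1/4}\big)^2}{\sqrt{c^2+\nu}}\ \mathfrak R_m^{\rm vec}(\mathcal H).$$

The proof is in Appendix B. The bound can be inserted in the linear-readout generalization inequality of [RV, Corollary 3.3], and it involves no upper radius. At the widths $576$, $960$ and $2048$ audited in [RV], the numerator is below $24$, $30$ and $41$. The corresponding factors in [RV, Table 6] range from $99$ to $232$.

## 4 COMPLETE NORM BALLS OF OUTPUT PROJECTIONS

In an attention block where only the output projection varies, the states are row vectors
$$h_i(W)=E_i+o_iW.\tag{6}$$
Here $E_i\in\mathbb R^d$ is the incoming state and $o_i\in\mathbb R^d$ is the fixed attention output. We absorb the norm budget into $o_i$, so that $W$ lies in a unit ball. Let $\|\cdot\|_{S_p}$ be the Schatten norm, $1\le p\le\infty$, and put $\alpha=\max\{0,1/2-1/p\}$.

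**Theorem 4.1 (Norm budgets).**

*(a) Let $W$ range over any nonempty subset of $\{\|W\|_{S_p}\le1\}$. Suppose that $|o_i|\le\zeta$ and that all states (6) lie in the annulus. Then the distortion is at most*
$$2+\sqrt2\,R\zeta(2R+3\zeta)\min\{m,d\}^\alpha.$$

*(b) Let $W$ range over the complete ball, and let $\rho\le\rho_0$. The supremum of the distortion, over all $E_i,o_i$ for which the class lies in the annulus, is*
$$\Theta_{\nu,\rho_0}\big(1+\rho\min\{m,d\}^\alpha\big).$$
*This order is attained by a one-head, length-one block with fixed embeddings and identity value map.*

The proof is in Appendix E. For $p=\infty$ and $d\ge m$, part (b) gives the order $1+\rho\sqrt m$ on a complete spectral ball. For $p=2$, part (a) gives a bound independent of $m$ and $d$ for every subclass with a fixed Frobenius budget. The same holds for $(2,1)$ budgets, because $\|W\|_F\le\|W\|_{2,1}$.

## 5 DISCUSSION AND LIMITATIONS

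For $\nu\le1/2$, the thickness of the annulus determines how many examples are needed to reach the worst case. It has no effect on the leading term of the saturation level. A larger regularizer does lower that level, and so does a Frobenius budget in the block (6).

These are worst-case statements about evaluation classes. They do not bound the raw complexity of a trained decoder, and they do not address the radius-floor certificates of [RV].

**Open problems.** When $\tau$ stays bounded away from $0$ and $\infty$, we determine the order of $C^\star$ but not its leading constant. We also do not know whether the lower-order terms in Theorems 3.3 and 3.5 are optimal.

## REFERENCES

[RV] Anonymous. Radius level and radius variation in pre-normalized decoders: sharp normalization distortion and width dependence. Manuscript under double-blind review.

G. Ambrus and S. Nietert. Polarization, sign sequences and isotropic vector systems. arXiv:1904.10360, 2019.

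D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109(1):101–104, 1994.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pp. 3–17, 2016.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 51:438–461, 2014.

P. Tabaghi, M. de Hoop and I. Dokmanić. Learning Schatten–von Neumann operators. arXiv:1901.10076, 2019.

B. Zhang and R. Sennrich. Root mean square layer normalization. In *Advances in Neural Information Processing Systems*, 2019.

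## A TOOLS

The Khinchin–Kahane inequality with the constant of Latała & Oleszkiewicz (1994) states that $\mathbb E|\sum_i\varepsilon_iv_i|\ge(\frac12\sum_i|v_i|^2)^{1/2}$ for Euclidean vectors $v_i$. Consequently
$$\sum_i|h_i|^2\le2\,\Gamma(\mathcal H)^2\qquad\text{for every }h\in\mathcal H.\tag{7}$$

### A.1 Contraction with weights and costs

For bounded real functions $f_1,\dots,f_m$ on a nonempty set $\Theta$, write $\mathfrak r(f)=\mathbb E\sup_\theta\sum_i\varepsilon_if_i(\theta)$. This quantity is nonnegative.

**Lemma A.1.** *Let $f_i,c_i,a_i^1,\dots,a_i^J$ be bounded functions on $\Theta$. Suppose that, for all $i,\theta,\theta'$,*
$$|f_i(\theta)-f_i(\theta')|\le\sum_{j=1}^J|a_i^j(\theta)-a_i^j(\theta')|+c_i(\theta)+c_i(\theta').$$
*Then*
$$\mathfrak r(f)\le\Big(\sum_{j}\sqrt{\mathfrak r(a^j)}\Big)^2+\sup_\theta\sum_ic_i(\theta).$$

*Proof.* Take weights $p_j>0$ with sum one and new independent signs $\varepsilon_{ij}$. Put $\xi_i(\theta)=\sum_j\varepsilon_{ij}a_i^j(\theta)/p_j$. Conditioning on one sign and applying Jensen's inequality gives
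$$\mathbb E|\xi_i(\theta)-\xi_i(\theta')|\ge\max_j\frac{|a_i^j(\theta)-a_i^j(\theta')|}{p_j}\ge\sum_j|a_i^j(\theta)-a_i^j(\theta')|.$$
Hence, for any bounded $F$ on $\Theta$,
$$\begin{aligned}2\,\mathbb E\sup_\theta(F+\varepsilon_if_i)&=\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+f_i(\theta)-f_i(\theta')\big]\\&\le\mathbb E\sup_{\theta,\theta'}\big[(F+c_i)(\theta)+(F+c_i)(\theta')+|\xi_i(\theta)-\xi_i(\theta')|\big]\\&=2\,\mathbb E\sup_\theta(F+c_i+\xi_i).\end{aligned}$$
In the last step, exchanging $\theta$ and $\theta'$ removes the absolute value, and $-\xi_i$ has the same law as $\xi_i$.

Apply this for $i=1,\dots,m$ in turn, conditionally on the other signs. The result is
$$\mathfrak r(f)\le\mathbb E\sup_\theta\sum_i(c_i+\xi_i)\le\sup_\theta\sum_ic_i+\sum_j\mathfrak r(a^j)/p_j.$$
Taking the infimum over the weights proves the lemma. □

The case $J=1$, $c_i=0$ is ordinary scalar contraction. In general, the squared sum is at most $J\sum_j\mathfrak r(a^j)$.

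The next lemma extends [RV, Lemma G.1] to projections that depend on the hypothesis.

**Lemma A.2.** *For each $\theta\in\Theta$, let $h(\theta)\in\mathcal H$ and let $P_\theta$ be an orthogonal projection of rank at most $n$. Then the functions $x_i(\theta)=|P_\theta h_i(\theta)|$ satisfy $\mathfrak r(x)\le\Gamma(\mathcal H)/\kappa_n$.*

*Proof.* Choose linear maps $M_\theta:\mathbb R^n\to\mathbb R^d$ with $M_\theta M_\theta^\top=P_\theta$. For $U$ uniform on the unit sphere of $\mathbb R^n$,
$$x_i(\theta)=\kappa_n^{-1}\,\mathbb E_U|\langle M_\theta U,h_i(\theta)\rangle|.$$
Move $\mathbb E_U$ outside the supremum and apply scalar contraction for each fixed $U$. This gives
$$\mathfrak r(x)\le\kappa_n^{-1}\,\mathbb E_U\mathbb E_\varepsilon\sup_\theta\Big\langle M_\theta U,\sum_i\varepsilon_ih_i(\theta)\Big\rangle.$$
The claim follows because $|M_\theta U|\le1$. □

### A.2 Estimates for the radial profile

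**Lemma A.3.**

*(a) $\Delta/2\le\delta\le\Delta$ and $B/\sqrt8\le\beta\le B$.*

*(b) For $0<t\le\min\{1,R-1\}$ there are $1\le r<s=(1+t)r\le R$ with*
$$q(r)-q(s)\ge\beta t\,\frac{2+t}{2(1+t)^2}.$$
*When $t=\min\{1,R-1\}$, this pair also satisfies $q(r)-q(s)\ge\frac18\max\{\Delta,tB\}$.*

*(c) $\Delta/26\le K\le\sqrt{\pi/8}\,\delta$.*

*Proof.* (a) The first claim follows from $\Delta=1-q(R)^2=\delta(1+q(R))$. For the second, put
$$g(r)=r|q'(r)|=q(r)\,\frac{r^2}{r^2+\nu}.$$
Then $g\le B$ on $[1,R]$. At $r^2=\min\{R^2,1+\nu\}$ we have $q(r)\ge1/\sqrt2$ and $r^2/(r^2+\nu)\ge B/2$.

(b) Direct differentiation gives
$$\frac{d\log g}{d\log r}=2-\frac{3r^2}{r^2+\nu}\in[-1,2].\tag{8}$$
Let $r_*$ maximize $g$ on $[1,R]$. Choose $[r,s]\subset[1,R]$ containing $r_*$ with $s/r=1+t$. By (8), $g(r_*e^z)\ge\beta e^{-2|z|}$. Therefore
$$q(r)-q(s)=\int_r^sg(v)\,\frac{dv}v\ge\beta\int_0^{\log(1+t)}e^{-2z}\,dz=\beta t\,\frac{2+t}{2(1+t)^2}.$$
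The right side is at least $3\beta t/8\ge tB/8$. If $t=1$, this is at least $\Delta/8$. If $t=R-1$, then $(r,s)=(1,R)$ and $q(r)-q(s)=\delta\ge\Delta/2$.

(c) The numerator in the definition of $K$ is at most $\delta$, and the denominator is at least $2\sqrt{2/\pi}$. For the last pair in (b), the numerator is at least $\Delta/8$ and the denominator is at most $2\sqrt{5/2}$. □

### A.3 Two Gaussian estimates

Let $g_1,\dots,g_m$ be independent standard normal variables.

**Lemma A.4.** *For Euclidean vectors $w,v_1,\dots,v_m$,*
$$\Big|\,\mathbb E\big|w+\textstyle\sum_i\varepsilon_iv_i\big|-\mathbb E\big|w+\sum_ig_iv_i\big|\,\Big|\le3\big(\sum_i|v_i|^4\big)^{1/4}.$$

*Proof.* Let $\lambda=(\sum_i|v_i|^4)^{1/4}$, which we may assume positive. The function $\varphi(v)=\sqrt{|v|^2+\lambda^2}$ satisfies $0\le\varphi(v)-|v|\le\lambda$. Along a unit-speed line, after shifting the parameter, it equals $\sqrt{t^2+b^2}$ for some $b\ge\lambda$. The fourth derivative is $3b^2(4t^2-b^2)(t^2+b^2)^{-7/2}$, whose absolute value is at most $12/\lambda^3$.

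Replace $\varepsilon_i$ by $g_i$ one index at a time. The first three moments agree, so Taylor's theorem bounds each change in $\mathbb E\varphi$ by
$$\frac{12}{24\lambda^3}(1+3)|v_i|^4=\frac{2|v_i|^4}{\lambda^3}.$$
These changes sum to $2\lambda$, and the smoothing adds at most $\lambda$. □

**Lemma A.5.** *Let $\Sigma=\sum_iv_i\otimes v_i$ and let $k\ge1$ be an integer. Let $P$ be an orthogonal projection whose range contains $\min\{k,d\}$ leading orthonormal eigenvectors of $\Sigma$. Put $Q=I-P$, $a=\sum_i|Pv_i|^2$ and $b=\sum_i|Qv_i|^2$. Then*
$$\mathbb E\Big|\sum_ig_iv_i\Big|\ge\mathbb E\sqrt{aZ^2+b}-\sqrt{2\operatorname{tr}\Sigma/k}.$$

*Proof.* Let $G=\sum_ig_iv_i$. The covariance $Q\Sigma Q$ has trace $b$ and operator norm at most $\operatorname{tr}\Sigma/k$. Thus $\operatorname{Var}|QG|^2\le2b\operatorname{tr}\Sigma/k$. For $b>0$ it follows that
$$\mathbb E\big||QG|-\sqrt b\big|\le b^{-1/2}\,\mathbb E\big||QG|^2-b\big|\le\sqrt{2\operatorname{tr}\Sigma/k}.$$
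For $b=0$ the left side vanishes. By the triangle inequality in the plane,
$$|G|\ge\sqrt{|PG|^2+b}-\big||QG|-\sqrt b\big|.$$
Finally, $|PG|^2$ has the law of $a\sum_jp_jZ_j^2$ for a probability vector $(p_j)$ and standard normal variables $Z_j$. Concavity of the square root gives $\mathbb E\sqrt{|PG|^2+b}\ge\mathbb E\sqrt{aZ^2+b}$. □

## B PROOFS AT FIXED WIDTH

### B.1 The construction and Proposition 3.4

We first find unit vectors $v_1,\dots,v_m\in e_0^\perp$ such that
$$\max_{\sigma\in\{-1,1\}^m}\Big|\sum_i\sigma_iv_i\Big|\le m\kappa_{d-1}+2\sqrt m.\tag{9}$$
Draw them independently and uniformly. The left side equals $\sup_w\sum_i|\langle w,v_i\rangle|$ over unit vectors $w\in e_0^\perp$, and each summand has mean $\kappa_{d-1}$. Symmetrization and scalar contraction bound its expectation by
$$m\kappa_{d-1}+2\,\mathbb E\Big|\sum_i\varepsilon_iv_i\Big|\le m\kappa_{d-1}+2\sqrt m.$$
Some realization therefore satisfies (9).

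Given $1\le r<s\le R$ and $0<x\le r$, set
$$y_-=\sqrt{r^2-x^2},\qquad y_+=\sqrt{s^2-x^2},\qquad y=\frac{y_++y_-}2,\qquad a=\frac{y_+-y_-}2.$$
Let $\mathcal H$ be the class (4). The radius of $h_i(\sigma)$ is $r$ if $\sigma_i=-1$ and $s$ if $\sigma_i=1$. Choosing $\sigma=-\varepsilon$ and taking the mean of the $e_0$ coordinate gives
$$\Gamma(T\mathcal H)\ge\tfrac12mx\,(q(r)-q(s)).\tag{10}$$
The triangle inequality and (9) give
$$\Gamma(\mathcal H)\le\mathbb E\Big|\sum_i\varepsilon_i(xe_0+yv_i)\Big|+a\,(m\kappa_{d-1}+2\sqrt m).\tag{11}$$

*Proof of Proposition 3.4.* Take $x=r/\sqrt2$. Then $y_-=r/\sqrt2$ and $y_+\le r(1+2t)/\sqrt2$, so $a\le rt/\sqrt2$. The vector $xe_0+yv_i$ is the midpoint of two vectors of lengths $r$ and $s$, so its length is at most $3r/2$. By (11),
$$\Gamma(\mathcal H)\le r\Big[\big(\tfrac32+\sqrt2\big)\sqrt m+\frac{tm\kappa_{d-1}}{\sqrt2}\Big].$$
Divide (10) by this bound and use $3\sqrt2+4<9$. □

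### B.2 Proof of Theorem 3.3

*Lower bound.* Insert the pair from Lemma A.3(b) into (5). Letting $m\to\infty$ gives
$$\liminf_mC^\star\ge\frac\beta{2\kappa_{d-1}}\cdot\frac{2+t}{2(1+t)^2}.$$
Now let $t\to0$.

*Upper bound.* Extend $q$ from $[1,R]$ to a continuous function $\bar q$ that is constant on $[0,1]$ and on $[R,\infty)$. Away from the two break points,
$$0\le-r\bar q'(r)\le\bar q(r)\le1,\qquad r|\bar q'(r)|\le\beta.\tag{12}$$
Put $F(z,y)=z\,\bar q(r)$ with $r=\sqrt{z^2+y^2}$. Along each line parallel to an axis, $F$ is continuous and piecewise smooth, and
$$\partial_zF=\bar q+\frac{z^2}r\bar q'\in[0,1],\qquad|\partial_yF|=\frac{|zy|}r|\bar q'|\le\frac\beta2.$$
Hence
$$|F(z,y)-F(z',y')|\le|z-z'|+\tfrac\beta2|y-y'|.$$

Let $\theta=(h,u)$ range over $h\in\mathcal H$ and unit vectors $u$. Put $z_i=\langle u,h_i\rangle$ and $y_i=|h_i-z_iu|$. By duality, $\mathfrak r(z)=\Gamma(\mathcal H)$ and $\mathfrak r(F(z,y))=\Gamma(T\mathcal H)$. Lemma A.2, applied to the projections onto $u^\perp$, gives $\mathfrak r(y)\le\Gamma(\mathcal H)/\kappa_{d-1}$. Lemma A.1 with $a^1=z$, $a^2=\beta y/2$ and zero costs now yields
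$$\Gamma(T\mathcal H)\le(1+\sqrt A)^2\,\Gamma(\mathcal H).\qquad\square$$

### B.3 Proof of Corollary 3.6

The upper bound just proved uses only (12). The function
$$\bar q(r)=\sqrt{\frac{c^2+\nu}{\max\{r,c\}^2+\nu}}$$
satisfies (12) with $1$ in place of $\beta$. After rescaling by $\sqrt d$, the associated map agrees with $\sqrt{c^2+\nu}\,\mathcal N$ on the class. By (2), $1/(2\kappa_{d-1})\le\sqrt{\pi d/8}$. □

## C PROOF OF THEOREM 3.5

### C.1 Lower bound

Let $r<s$ attain $K$ in (1), and put $b=(s^2-r^2)/(2r^2)$. With $e_0,\dots,e_m$ orthonormal, consider the class
$$h_i(I)=re_0+\sqrt{s^2-r^2}\ \mathbf 1_{\{i\in I\}}\,e_i,\qquad I\subset\{1,\dots,m\},\quad|I|\le m/2.$$
This is the construction of [RV] with optimized radii and a cap on $|I|$. Orthogonality and Lemma A.4 give
$$\Gamma(\mathcal H)\le r\sqrt m\ \mathbb E\sqrt{S^2/m+b}\le r\sqrt m\,\big(\mathbb E\sqrt{Z^2+b}+3m^{-1/4}\big).$$

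For each sign vector, let $I$ be the set of indices carrying the less frequent sign, with ties broken arbitrarily. The $e_0$ coordinate of the normalized signed sum has absolute value
$$r\big[(m-|I|)\,q(r)-|I|\,q(s)\big]\ge\tfrac12rm\,(q(r)-q(s)).$$
Dividing, and using $\mathbb E\sqrt{Z^2+b}\ge\sqrt{2/\pi}>3/4$, gives $C^\star\ge K\sqrt m/(1+4m^{-1/4})$.

### C.2 Upper bound

Fix a class $\mathcal H$ in the annulus. Throughout, $C$ denotes an absolute constant. Put
$$\Gamma=\Gamma(\mathcal H),\qquad L=\Gamma/\sqrt m,\qquad\eta=m^{-1/6},\qquad k=\lceil m^{1/3}\rceil.$$
For $h\in\mathcal H$ write $r_i=|h_i|$. Call $i$ *light* for $h$ if $r_i\le L/\eta$, and *heavy* otherwise. By (7),
$$\sum_ir_i^2\le2mL^2,\qquad\sum_ir_i\le\sqrt2\,mL,\qquad\sum_{i\text{ heavy}}r_i\le2\eta mL.\tag{13}$$

Let $\theta=(h,u)$ with $h\in\mathcal H$ and $|u|=1$. Let $P_\theta$ be the orthogonal projection onto the span of $u$ and of $\min\{k,d\}$ leading eigenvectors of $\sum_{i\text{ light}}h_i\otimes h_i$. Define the following functions of $\theta$:
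$$z_i=\langle u,h_i\rangle,\qquad x_i=|P_\theta h_i|,\qquad y_i=|h_i-P_\theta h_i|,$$
$$X=\Big(\frac1m\sum_{i\text{ light}}x_i^2\Big)^{1/2},\qquad Y=\Big(\frac1m\sum_{i\text{ light}}y_i^2\Big)^{1/2}.$$
Then $|z_i|\le x_i\le r_i$, $x_i^2+y_i^2=r_i^2$, and $X,Y\le\sqrt2L$. Using one auxiliary normal variable $Z$ for all $\theta$, put
$$V_i=x_i^2Z^2+y_i^2,\qquad\Omega=\sqrt{X^2Z^2+Y^2}+\eta L.$$
Finally, let $f_i=z_i(1-q(r_i))$. The triangle inequality and duality give
$$\Gamma(T\mathcal H)\le\Gamma+\mathfrak r(f).\tag{14}$$

**Step 1: the raw complexity controls $\mathbb E\Omega$.** Fix $\theta$. Averaging out the signs of the heavy indices gives $\Gamma\ge\mathbb E|\sum_{i\text{ light}}\varepsilon_ih_i|$. Apply Lemmas A.4 and A.5 to the light vectors. By (13), the two errors are at most
$$3(2mL^4/\eta^2)^{1/4}\le4\eta\sqrt m\,L\qquad\text{and}\qquad\sqrt{4mL^2/k}\le2\eta\sqrt m\,L.$$
Hence $\mathbb E\sqrt{X^2Z^2+Y^2}\le(1+6\eta)L$, and so
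$$\mathbb E\,\Omega\le(1+7\eta)L.\tag{15}$$

**Step 2: a two-point inequality.** Define nonnegative costs
$$c_i(\theta)=\begin{cases}K\,\mathbb E\Big[\dfrac{V_i}{2\Omega}+\dfrac\Omega2\Big]+K\eta r_i,&i\text{ light},\\[2mm]\delta r_i,&i\text{ heavy}.\end{cases}$$
Fix $i,\theta,\theta'$. We drop the index $i$ and use primes for values at $\theta'$. We claim that
$$|f-f'|\le\delta|z-z'|+\frac K\eta|x-x'|+K|X-X'|+K|Y-Y'|+c+c'.\tag{16}$$

Let $w=\min\{x,x'\}$, so that $\min\{|z|,|z'|\}\le w\le\min\{r,r'\}$. Since $0\le1-q\le\delta$ on $[1,R]$,
$$|f-f'|\le\delta|z-z'|+w\,|q(r)-q(r')|.$$
If $i$ is heavy for either hypothesis, the last term is at most $\delta\min\{r,r'\}\le c+c'$, and (16) holds.

Suppose that $i$ is light for both, and by symmetry that $r\le r'$. Since $w\le r$,
$$w^2\,\frac{r'^2-r^2}{2r^2}\le\frac{r^2+r'^2}2-w^2=\frac{y^2+y'^2}2+\frac{|x^2-x'^2|}2.$$
Also $w^2\le(x^2+x'^2)/2$. The definition of $K$ therefore gives
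$$\begin{aligned}w\,(q(r)-q(r'))&\le2K\,\mathbb E\sqrt{w^2Z^2+w^2\,\frac{r'^2-r^2}{2r^2}}\\&\le2K\,\mathbb E\sqrt{\frac{V+V'}2}+2K\sqrt{\frac{|x^2-x'^2|}2}.\end{aligned}$$
We bound both square roots by the arithmetic–geometric mean inequality. For the second,
$$2\sqrt{\frac{|x^2-x'^2|}2}\le\frac{|x-x'|}\eta+\eta(r+r').$$
For the first, with $\Omega_*=\max\{\Omega,\Omega'\}$,
$$2\sqrt{\frac{V+V'}2}\le\frac{V+V'}{2\Omega_*}+\Omega_*\le\Big(\frac V{2\Omega}+\frac\Omega2\Big)+\Big(\frac{V'}{2\Omega'}+\frac{\Omega'}2\Big)+\frac{|\Omega-\Omega'|}2.$$
Finally, $\mathbb E|\Omega-\Omega'|\le|X-X'|+|Y-Y'|$, by the triangle inequality in the plane and $\mathbb E|Z|\le1$. This proves (16).

**Step 3: summation.** We have $\sum_{i\text{ light}}V_i=m(X^2Z^2+Y^2)\le m\Omega^2$. Together with (13), (15) and $K\le\delta$, this gives, for every $\theta$,
$$\sum_ic_i(\theta)\le Km\,\mathbb E\Omega+\sqrt2K\eta mL+2\delta\eta mL\le\big(K\sqrt m+C\delta\eta\sqrt m\big)\Gamma.$$

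It remains to bound the complexities of the four variables in (16).

- Duality gives $\mathfrak r(z)=\Gamma$.
- Lemma A.2 and (2) give $\mathfrak r(x)\le\Gamma/\kappa_{k+1}\le C\Gamma/\eta$.
- The variables $X$ and $Y$ do not depend on $i$, so $\mathfrak r(X),\mathfrak r(Y)\le\sqrt2L\,\mathbb E|S|\le\sqrt2\,\Gamma$.

Lemma A.1 now yields
$$\mathfrak r(f)\le\big[K\sqrt m+C\delta(\eta\sqrt m+\eta^{-2})\big]\Gamma.$$
Both $\eta\sqrt m$ and $\eta^{-2}$ equal $m^{1/3}$, and $\delta\le26K$ by Lemma A.3. Substitution into (14) completes the proof. □

## D PROOFS OF THE MAIN THEOREMS

### D.1 Proof of Theorem 3.1

By (7) and Cauchy–Schwarz, every $h\in\mathcal H$ and every sign vector satisfy
$$\Big|\sum_i\varepsilon_i(1-q(|h_i|))h_i\Big|\le\delta\sum_i|h_i|\le\delta\sqrt{2m}\ \Gamma(\mathcal H).$$
Thus $C^\star\le1+\sqrt2\,\Delta\sqrt m$. Theorem 3.3, Lemma A.3(a) and (2) give
$$C^\star\le2+2A\le2+\sqrt{\pi/2}\,B\sqrt d.$$
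The smaller of these two bounds is at most $2+\sqrt2\Lambda$.

For the lower bound, take $t=\min\{1,R-1\}$ and the pair from Lemma A.3(b). Since $\kappa_{d-1}\le\sqrt{2/d}$, inequality (5) gives
$$\frac1{C^\star}\le\frac{16\kappa_{d-1}}B+\frac{72}{\Delta\sqrt m}\le\frac{16\sqrt2+72}\Lambda\le\frac{95}\Lambda.$$
For $\rho\le\rho_0$ we have $\Delta\asymp_{\rho_0}\rho/(1+\nu)$ and $B\asymp_{\rho_0}1/(1+\nu)$, which gives the last assertion. □

### D.2 Proof of Theorem 3.2

Since $\Delta,B\le1$, the assumption $\Lambda\to\infty$ forces $m,d\to\infty$. By Lemma A.3 it also forces $K\sqrt m\to\infty$ and $A\to\infty$, and by (2), $A\sim\beta\sqrt{\pi d/8}$. The upper bounds in (a) and (b) therefore follow from Theorems 3.5 and 3.3.

*Lower bound in (a).* Theorem 3.5 covers the terms of the sequence with $d\ge m+1$. Along the remaining terms, $1-R^{-2}\le\tau\to0$, so $R\to1$.

Fix $b\in(0,1)$ and use the construction of §B.1 with $r=1$, $s=R$ and $x=\sqrt{1-b^2}$. Then $y_-=b$ and $a\le(R^2-1)/(4b)$. It follows that $a\to0$, $y\to b$, and
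$$a\sqrt m\,\kappa_{d-1}\le\frac{\sqrt2R^2\tau}{4b}\to0.$$
By (11) and the central limit theorem,
$$\Gamma(\mathcal H)\le\mathbb E|S|+y\sqrt m+o(\sqrt m)=\big(\sqrt{2/\pi}+b+o(1)\big)\sqrt m.$$
Together with (10), this gives
$$\liminf\frac{C^\star}{\delta\sqrt m}\ge\frac{\sqrt{1-b^2}}{2(\sqrt{2/\pi}+b)}.$$
The right side tends to $\sqrt{\pi/8}$ as $b\to0$. Since $K\le\sqrt{\pi/8}\,\delta$, we obtain $\liminf C^\star/(K\sqrt m)\ge1$.

*Lower bound in (b).* Take $t=(1-R^{-2})/(2\sqrt\tau)$. Once $\tau\ge1$ we have $t\le\min\{1,R-1\}$, because $1-R^{-2}\le2(R-1)$. Moreover $t\to0$, and by (2),
$$t\kappa_{d-1}\sqrt m\ge\sqrt{\tau/(2\pi)}\to\infty.$$
Lemma A.3(b) and (5) give $C^\star\ge(1-o(1))A$.

*Thin annuli.* If $\rho\to0$, then (8) gives $r|q'(r)|=(1+o(1))/(1+\nu)$, uniformly in $r\in[1,R]$ and in $\nu$. Hence $\beta\sim1/(1+\nu)$ and $\delta\sim2\rho/(1+\nu)$. The choice $(r,s)=(1,R)$ in (1), together with Lemma A.3(c), gives $K\sim\sqrt{\pi/8}\,\delta$. Since $\tau\sim4\rho\sqrt{m/d}$, formula (3) follows. □

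## E PROOF OF THEOREM 4.1

(a) Let $n=\min\{m,d\}$ and let $p'$ be the exponent conjugate to $p$. Since the states lie in the annulus, $|E_i|\le R+\zeta$. Their squared radii are
$$r_i^2=|E_i|^2+2\langle E_i,o_iW\rangle+o_iWW^\top o_i^\top,$$
and $\|WW^\top\|_{S_p}\le1$. A matrix $M$ of rank at most $n$ satisfies $\|M\|_{S_{p'}}\le n^\alpha\|M\|_F$. Schatten duality and Jensen's inequality therefore give
$$\mathfrak r(r^2)\le2\,\mathbb E\Big\|\sum_i\varepsilon_io_i^\top E_i\Big\|_{S_{p'}}+\mathbb E\Big\|\sum_i\varepsilon_io_i^\top o_i\Big\|_{S_{p'}}\le\zeta(2R+3\zeta)\,n^\alpha\sqrt m.$$
On the annulus, $|dq/d(r^2)|\le1/2$. Thus, for $|z|,|z'|\le R$,
$$|zq(r)-z'q(r')|\le|z-z'|+\tfrac R2|r^2-r'^2|.$$
Apply Lemma A.1 with $\theta=(W,u)$, $|u|=1$ and $z_i=\langle u,h_i(W)\rangle$. It gives $\Gamma(T\mathcal H)\le2\Gamma(\mathcal H)+R\,\mathfrak r(r^2)$. Since $\Gamma(\mathcal H)\ge\sqrt{m/2}$ by (7), part (a) follows.

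(b) As $W$ ranges over the complete ball, rank-one matrices show that $h_i(W)$ fills the Euclidean ball with center $E_i$ and radius $|o_i|$. This ball fits in the annulus only if $|o_i|\le\rho$. Part (a) with $\zeta=\rho$ gives the upper bound.

Taking $o_i=0$ and $|E_i|=1$ gives distortion one. This proves the lower bound for $p\le2$.

For $p>2$, let $k=\min\{m,d-1\}$ and split the examples into $k$ groups, each of size at least $m/(2k)$. Let $e_0,\dots,e_{d-1}$ be the standard basis. For $i$ in group $j$, put
$$E_i=(1+\rho)\,\frac{e_0+e_j}{\sqrt2},\qquad o_i=\rho\,\frac{e_0+e_j}{\sqrt2}.$$
Each $o_i$ is the same multiple of the normalized embedding. So (6) is a length-one attention block with identity value map and a budget independent of $m$ and $d$. The whole class lies in the annulus, and the triangle inequality gives $\Gamma(\mathcal H)\le R\sqrt m$.

Let $S_j$ be the sum of the signs in group $j$. Put $\sigma_j=-1$ if $S_j\ge0$ and $\sigma_j=1$ otherwise, and choose
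$$W=k^{-1/p}\operatorname{diag}(0,\sigma_1,\dots,\sigma_k,0,\dots,0).$$
This matrix lies in the unit ball. The two possible radii $r_-<r_+$ satisfy $r_+^2-r_-^2=2(1+\rho)\rho k^{-1/p}$. Hence $q(r_-)-q(r_+)\ge c\rho k^{-1/p}$, where $c>0$ depends only on $\nu$ and $\rho_0$.

The Khinchin–Kahane inequality gives $\mathbb E|S_j|\ge\frac12\sqrt{m/k}$. Taking the mean of the $e_0$ coordinate, we obtain
$$\Gamma(T\mathcal H)\ge\frac{1+\rho}{\sqrt2}\cdot\frac{q(r_-)-q(r_+)}2\sum_{j=1}^k\mathbb E|S_j|\ge\frac c{4\sqrt2}\,\rho\,k^{1/2-1/p}\sqrt m.$$
Since $k\ge\min\{m,d\}/2$, the distortion is at least a constant multiple of $\rho\min\{m,d\}^\alpha$. Combined with the example of distortion one, this proves (b). □
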